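# Feedback Graphs with Hidden Actions: Beyond Linear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

If some vertex of a feedback graph has no incoming edge, the minimax regret over $T$ rounds is known to lie between $T/4$ and $T$. We ask how much of this regret is due to the losses that can never be seen, and how much is the cost of learning the others. We show that with $h$ unobservable vertices the minimax regret is $c_hT+o(T)$, where $c_1=1/4$ and $c_h=1-1/h$ for $h\ge2$. The term $c_hT$ is exactly the minimax regret of a player who is told all observable losses in advance. We then determine the order of the remainder for every graph. Apart from edgeless graphs, where it is zero, exactly six rates occur:
$$e^{-\Theta(T)},\qquad 1,\qquad \ln T,\qquad T^{1/3},\qquad T^{1/2},\qquad T^{2/3}.$$
Each corresponds to a simple condition on the graph. For the three polynomial rates we also find the dependence on the graph, up to logarithmic factors. Finally, we show that the remainder can be polynomially larger when the environment is adaptive.

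## 1 Introduction

A feedback graph describes what a player learns from a decision. On each of $T$ rounds the player picks one of $K$ vertices, pays its loss, and sees the losses of its out-neighbors. The model is due to Mannor and Shamir (2011). Alon, Cesa-Bianchi, Dekel and Koren (2015) allowed self-loops to be missing and proved a trichotomy. The minimax regret grows as $T^{1/2}$ on strongly observable graphs, as $T^{2/3}$ on weakly observable graphs, and linearly on unobservable graphs.

The first two classes have since been studied closely (Zimmert and Lattimore, 2019; Chen et al., 2021; Eldowa et al., 2023; Kocák and Carpentier, 2023). For the third, we know of no bounds better than $T/4$ and $T$. Later classifications, such as the one with switching costs (Cesa-Bianchi et al., 2026), also treat it as a single case.

Yet an unobservable graph still poses a learning problem. Take the police officer of Alon et al., who guards one district each day and hears about crime in all the others. Now give the officer a few more options, such as remote outposts, that yield no reports and whose value is never reported. We call such actions *hidden* and the others *visible*. The officer cannot ignore the hidden actions, since one of them may be best. How often to take them depends on how well the visible actions perform, and this has to be learned.

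Our main result separates the two sources of regret. The number $h$ of hidden actions determines the linear term. The edges determine the remainder, which we call the *excess regret*. Table 1 lists some examples.

| Graph | $h=0$ | $h=1$ | $h=2$ | $h=3$ |
|---|---|---|---|---|
| full feedback, or bandit | $\Theta(T^{1/2})$ | $\frac T4+\Theta(T^{1/2})$ | $\frac T2+\Theta(\ln T)$ | $\frac{2T}3+\Theta(1)$ |
| loopless clique | $\Theta(T^{1/2})$ | $\frac T4+\Theta(T^{1/2})$ | $\frac T2+\Theta(T^{1/3})$ | $\frac{2T}3+\Theta(1)$ |
| revealing action | $\Theta(T^{2/3})$ | $\frac T4+\Theta(T^{2/3})$ | $\frac T2+\Theta(T^{1/3})$ | $\frac{2T}3+\Theta(1)$ |

*Table 1: Minimax regret after $h$ isolated, loopless vertices are added to a standard graph with at least three vertices. The column $h=0$ is known.*

Two features stand out. First, the rates $\ln T$ and $T^{1/3}$ appear, although no feedback graph has minimax regret of either order. Second, seeing one's own loss matters in just one column. Full feedback and the loopless clique have the same rate for every $h$ except $h=2$, where they are polynomially far apart.

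With binary losses, our games are hopeless partial monitoring games in the classification of Bartók et al. (2014). The usual response to such games is to weaken the benchmark (Rustichini, 1999), whereas we keep it. The closest earlier work concerns repeated games with incomplete information (Aumann and Maschler, 1995), with the comparator playing the role of the unknown state. Zamir (1971) found games with observed actions whose total value exceeds its linear term by order $1$, $\ln T$ or $\sqrt T$, and Mertens (1998) studied the speed of convergence under general signals. In particular, the two-vertex graph in which both actions see the visible one is essentially the classical game with non-revealing value $p(1-p)$. Its logarithmic error should be credited to that literature.

In those games the informed player may react to the opponent's moves. Here the losses are fixed in advance, and this changes the answer. Our strategies for $h=2$ commit to long bets with small probability, and they rely on the environment not knowing when a bet is under way. We prove that their rates are unattainable against an adaptive environment.

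Section 2 states the results. Section 3 gives the strategies, Section 4 the matching lower bounds, and Section 5 the separation for adaptive environments.

## 2 Problem Setting and Main Results

Let $G=(V,E)$ be a known directed graph on $K\ge2$ vertices, with self-loops allowed. The horizon $T$ is also known. The environment fixes losses $\ell_1,\dots,\ell_T:V\to[0,1]$. On round $t$ the player draws $I_t\in V$ and observes $\ell_t(j)$ for each $j$ with $(I_t,j)\in E$. The minimax regret is
$$R(G,T)=\inf_{\text{player}}\ \sup_{\ell_1,\dots,\ell_T}\ \max_{k\in V}\ \mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(k)\big).$$

We use the terminology of Alon et al. (2015). A vertex *dominates* its out-neighbors. It is *observable* if it has an in-neighbor. An observable vertex is *strongly observable* if it has a self-loop or is dominated by every other vertex, and *weakly observable* otherwise. A graph whose vertices are all observable is weakly observable if one of them is, and strongly observable otherwise. We write $\alpha(G)$ for the independence number, and $\delta(G)$ for the least number of vertices that dominate all weakly observable vertices.

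### 2.1 Main Results

**Definition (Excess regret).** Let $H$ be the set of *hidden* vertices, those with no in-neighbor, and assume $h=|H|\ge1$. Let $V'=V\setminus H$ be the set of *visible* vertices, and $n=|V'|$. Put $c_1=1/4$, and $c_h=1-1/h$ for $h\geq 2$. The excess regret is
$$X(G,T)=R(G,T)-c_hT.$$

**Definition (Reduced graph).** Let $F$ be the set of vertices dominated by some hidden vertex, and let $W=V'\setminus F$. Let $L$ be the set of vertices of $W$ without a self-loop, and $\delta_L$ the least number of vertices that dominate $L$. The *reduced graph* $G'$ is the graph induced on $V'$, with all edges in $V'\times F$ added.

Thus $W$ consists of the vertices that can be seen only by playing a visible action. Every vertex of $G'$ is observable.

**Theorem 1.** *Fix a graph $G$ with $h\geq1$ and at least one edge. As $T\to\infty$, its excess regret is as follows.*

1. *If $h=1$ and $K=2$, it is $\Theta(\ln T)$. If $h=1$ and $K\ge3$, it is $\Theta(T^{1/2})$ when $G'$ is strongly observable and $\Theta(T^{2/3})$ when $G'$ is weakly observable.*
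2. *If $h=2$, it is $\Theta(1)$ when $W=\emptyset$, $\Theta(\ln T)$ when $W\ne\emptyset$ and $L=\emptyset$, and $\Theta(T^{1/3})$ when $L\neq\emptyset$.*
3. *If $h\ge3$, it is $e^{-\Theta(T)}$ when $W=\emptyset$ and $\Theta(1)$ otherwise.*

The constants in Theorem 1 depend on $G$. We determine this dependence for the polynomial rates, and leave it open for the others. Below, $\widetilde\Theta$ hides factors polylogarithmic in $K$ and $T$.

**Theorem 2.** *For $T\ge K^{13}$, the excess regret in the three polynomial cases of Theorem 1 is, respectively,*
$$\widetilde\Theta\big(\alpha(G')^{1/2}\,T^{1/2}\big),\qquad \widetilde\Theta\big(\delta(G')^{1/3}\,T^{2/3}\big),\qquad \widetilde\Theta\big(\delta_L^{2/3}\,T^{1/3}\big).$$

From here on, constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say otherwise.

### 2.2 Eliminating the Hidden Losses

Let $m=\max\{1/2,c_h\}$. Define the *gain* of a visible vertex $j$ as $g_t(j)=m-\ell_t(j)$, and set $g_t(i)=0$ for $i\in H$. Then $|g_t|\le1$, and $|g_t|\le1/2$ when $h\le2$. Write
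$$S_t(j)=\sum_{s\le t}g_s(j),\qquad \Gamma=\sum_{t\le T}g_t(I_t),\qquad Y=|\{t\le T:I_t\in V'\}|.$$
The law of $(\Gamma,Y)$ depends only on the strategy and the visible losses. For $j\in V'$ define
$$
\begin{aligned}
h=1:\quad&X_0=\tfrac12\big(\mathbb EY-\tfrac T2\big)-\mathbb E\Gamma,&\quad X_j&=S_T(j)-\tfrac12\big(\mathbb EY-\tfrac T2\big)-\mathbb E\Gamma;\\
h\ge2:\quad&X_0=-\mathbb E\Gamma,&X_j&=S_T(j)-\tfrac1h\mathbb EY-\mathbb E\Gamma-\big(1-\tfrac2h\big)T.
\end{aligned}
$$
Call a strategy *symmetric* if on every round all hidden vertices are equally likely to be played.

**Lemma 3.** *Fix a strategy and the visible losses. Some choice of hidden losses makes the regret at least $c_hT+\max_{k\in\{0\}\cup V'}X_k$. If the strategy is symmetric, no choice makes it larger.*

*Proof.* The player's total loss on visible actions is $mY-\Gamma$. Give a uniformly random hidden vertex loss $0$ throughout, and the other hidden vertices loss $1$. The expected regret against the chosen vertex is
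$$\mathbb E[(1-1/h)(T-Y)+mY-\Gamma]=c_hT+X_0.$$
If instead all hidden losses are $1$, the regret against $j\in V'$ is
$$\mathbb E[(1-m)(T-Y)-\Gamma]+S_T(j)=c_hT+X_j.$$
Regret against a comparator is nonincreasing in its own hidden losses and nondecreasing in all other hidden losses. So these choices are the worst ones. Under symmetry, all hidden comparators give the same value. ∎

In particular, edgeless graphs have $X(G,T)=0$.

The lemma also applies to a player who knows the visible losses in advance. Zero gains force $\max_kX_k\ge0$. Conversely, let $g$ be the largest visible gain on the current round. Play a vertex attaining it with probability $1/2+g$ if $h=1$, and exactly when $g>0$ if $h\ge2$. Otherwise play a uniformly random hidden vertex. Substitution gives $X_k\le0$ for all $k$. So this player's minimax regret is exactly $c_hT$, and $X(G,T)$ is the cost of not knowing the visible losses.

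## 3 The Player's Strategies

All our strategies are symmetric, so it suffices to bound $X_0$ and each $X_j$. To *rest* means to play a uniformly random hidden vertex. For each $j\in V'$ we fix an in-neighbor $o(j)$. We take it in $H$ if $j\in F$, and take $o(j)=j$ if $j\in W\setminus L$. For a nonnegative vector $q$, we write $|q|$ for the sum of its entries.

**Theorem 4.** *Let $G$ have at least one edge, and let $T\ge2$.*

1. *If $h=1$, then $X(G,T)\le8R(G',\lfloor T/8\rfloor)+\mathcal O(\sqrt T)$. If also $K=2$, then $X(G,T)=\mathcal O(\ln T)$.*
2. *If $h=2$, then $X(G,T)=\mathcal O\big(K^4\ln T+(\delta_L\ln K)^{2/3}T^{1/3}\big)$. If also $W=\emptyset$, then $X(G,T)\le32K$.*
3. *If $h\ge3$, then $X(G,T)=\mathcal O(K^2)$. If also $W=\emptyset$, then $X(G,T)\le576K^2e^{-T/(6912h)}$.*

### 3.1 One Hidden Action

Here the player must choose a good visible action and play it with the right frequency. The frequency has to be right only in expectation, so a rule that is nearly linear in the observations can tolerate a great deal of noise.

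**Lemma 5.** *Fix $a_1,\dots,a_N\in[-\frac12,\frac12]$. Suppose that, given the past, $\hat a_k$ has mean $a_k$ and variance at most $\sigma_k^2$. Put $r_k=N-k+2$, $D_0=0$, and*
$$z_k=2D_{k-1}/r_k,\qquad D_k=D_{k-1}+\hat a_k-z_k.$$
*Let $f_k$ be $z_k$ clipped to $[-\frac38,\frac38]$. Then, for either sign,*
$$\mathbb E\sum_{k=1}^N\Big(-f_ka_k\pm\tfrac12(a_k-f_k)\Big)\le3\ln(N+1)+24\sum_{k=1}^N\frac{\sigma_k^2}{N-k+1}.\tag{1}$$

The proof is in Appendix A.

*Proof of Theorem 4(1).* Suppose first that $V'=\{j\}$. Take $N=T$ and $a_k=g_k(j)$, and play $j$ with probability $\frac12+f_k$. The vertex $o(j)$ is played with probability at least $1/8$, so importance weighting gives $\sigma_k^2\le2$. The two versions of the left side of (1) are exactly $X_0$ and $X_j$. Hence both are $\mathcal O(\ln T)$.

In general, form $N=\lfloor T/8\rfloor$ batches of eight rounds. The leftover rounds cost $\mathcal O(1)$. We simulate one round of an optimal strategy for $G'$ in each batch, using random positions as in Awerbuch and Kleinberg (2008).

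Let $J_k$ be the simulated action in batch $k$. Draw distinct rounds $u_k,v_k$ of the batch uniformly at random. Rest on $u_k$ and play $J_k$ on $v_k$. This reveals the feedback that $G'$ prescribes for the loss vector
$$\ell'_k(j)=\ell_{u_k}(j)\quad(j\in F),\qquad \ell'_k(j)=\ell_{v_k}(j)\quad(j\in W).$$
These vectors do not depend on the coins of the simulated strategy.

Call the other six rounds *free*, and let $a_k$ be the average gain of $J_k$ on them. Since $J_k$ is independent of $(u_k,v_k)$, the variables $a_k$, $g_{v_k}(J_k)$ and $\frac12-\ell'_k(J_k)$ have the same expectation. The simulated regret bound therefore gives
$$S_{8N}(j)\le8\,\mathbb E\sum_ka_k+8R(G',N)\qquad(j\in V').\tag{2}$$

On each free round, play $J_k$ with probability $(3+8f_k)/6$ and rest otherwise. To obtain $\hat a_k$, with probability $\gamma_k=(N-k+1)^{-1/2}$ override a uniformly chosen free round $t$. Play $o(J_k)$ there and set $\hat a_k=g_t(J_k)/\gamma_k$. If there is no override, set $\hat a_k=0$.

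Overrides change $X_0$ and $X_j$ by $\mathcal O(\sum_k\gamma_k)=\mathcal O(\sqrt T)$. Apart from them, batch $k$ contributes $8\mathbb E[\frac12+f_k]$ to $\mathbb EY$ and $8\mathbb E[(\frac12+f_k)a_k]$ to $\mathbb E\Gamma$. By (2), each of $X_0,X_j$ is then at most $8R(G',N)+\mathcal O(\sqrt T)$ plus eight times a version of the left side of (1).

The simulation does not use the free rounds. Conditioning on it and on all the $u_k,v_k$ thus fixes the sequence $(a_k)$, and Lemma 5 applies with $\sigma_k^2=1/(4\gamma_k)$. Its bound is $\mathcal O(\sqrt T)$. ∎

### 3.2 Three or More Hidden Actions

For $h\ge2$, the player must lose almost nothing compared with always resting. We need two tools for this, both proved in Appendix A. They follow known ways of favoring one action (Even-Dar et al., 2008; Lattimore, 2015). The first uses mirror descent with the log-barrier (see Wei and Luo, 2018).

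**Lemma 6.** *For every horizon $\tau$ and every $\theta\in(0,\frac14]$, some symmetric strategy satisfies*
$$\mathbb E\Gamma\ge\big(S_\tau(j)-4\theta\tau\big)_+-6nh/\theta^3\qquad\text{for all }j\in V'.$$

The second is Hedge with a handicap on the visible actions. Its parameters are a set $A\subseteq V'$, a set $D$ dominating $A$, numbers $\gamma,\varepsilon\in(0,1]$, and $b>0$. Put $v=|D|/\gamma$ and $\eta=\varepsilon/(4v)$. For $j\in A$, let
$$w_t(j)=b\exp\Big(\eta\sum_{s<t}(\hat g_s(j)-\varepsilon)\Big),\qquad q_t(j)=\frac{w_t(j)}{1+|w_t|}.$$
With probability $\gamma$, explore a uniformly random vertex of $D$. Otherwise play $j\in A$ with probability $q_t(j)$, and rest with probability $1-|q_t|$. Fix a dominator in $D$ for each $j\in A$. Set $\hat g_t(j)=vg_t(j)$ when that dominator is explored, and $\hat g_t(j)=0$ otherwise. These estimates are unbiased, are independent across rounds, and have second moment at most $v$.

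**Lemma 7.** *For every $t$ and every $j\in A$, handicapped Hedge satisfies*
$$\mathbb E\sum_{s\le t}\langle q_s,g_s\rangle\ge\Big(S_t(j)-\varepsilon t+\frac{\ln b}\eta\Big)_+-\frac{\ln(1+Kb)}\eta.$$

*Proof of Theorem 4(3).* For $h\geq3$ we have $X_j\le S_T(j)-\mathbb E\Gamma-T/3$. Lemma 6 with $\theta=1/12$ gives the first claim.

If $W=\emptyset$, use handicapped Hedge with $A=V'$, $D=H$ and $\gamma=\varepsilon=1/12$. Then $\eta=1/(576h)$, and we take $b=e^{-\eta T/12}$. Exploration has gain zero, so
$$\mathbb E\Gamma\ge\tfrac{11}{12}(S_T(j)-T/6)_+-Kb/\eta\ge(S_T(j)-T/4)_+-Kb/\eta.\qquad∎$$

### 3.3 Two Hidden Actions

The constant bound for $W=\emptyset$ is proved in Appendix A. Here we prove the general bound. The goal is to satisfy, up to a small error,
$$\mathbb E\Gamma\ge0\qquad\text{and}\qquad\mathbb E[\Gamma+Y/2]\ge S_T(j).$$
The second condition gives credit for merely playing visible actions. To earn credit $S$, it is enough to play them for a constant fraction of the game with probability about $S/T$. The next lemma provides such bets. Fix $\theta=1/(4096n)$.

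**Lemma 8.** *Let $h=2$. There is a function*
$$B(\tau)=\mathcal O\big(K\ln K+(\delta_L\ln K)^{2/3}\tau^{1/3}\big)$$
*such that for every $\tau$ some symmetric strategy, called a probe, has the following properties.*

*(a) Its expected gain over the first $t$ rounds is at least $-B(\tau)$, for each $t\le\tau$.*

*(b) For all $0\le t<\tau$ and $j\in V'$,*
$$\mathbb P(I_{t+1}\in V')\ge\frac{32}\tau\Big(\min\{S_t(j)_+,\,4\theta\tau\}-B(\tau)\Big).$$

*Proof.* We may assume $\tau\ge2^{33}K\ln K$, since otherwise resting works with $B(\tau)=\tau$. The probe picks one of the components below at random, once, and follows it. With the unassigned probability it always rests. In checking (b) we may assume $S:=S_t(j)>0$.

*Vertices outside $L$.* Each $j\in V'\setminus L$ has a component, picked with probability $1/(2n)$. Draw $J_1,J_2,\dots$ independently and uniformly from $H\cup\{j\}$. Put
$$\hat g_s=3g_s(j)\,\mathbb I\{J_s=o(j)\},\qquad\hat S_s=\sum_{u\le s}\hat g_u.$$
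Then $|\hat g_s|\le3/2$, and $\hat S_t$ has mean $S$ and variance at most $\tau$.

At the start of every round, toss a coin with success probability $\lambda=768n/\tau$. A success starts a *run*, unless one is in progress. During a run, play $J_s$, which reveals $\hat g_s$. End the run as soon as its sum of estimates is negative. Outside runs, rest.

The estimates in a run always sum to at least $-3/2$, and the expected number of runs is at most $\lambda\tau$. The expected gain is one third of the expected sum of estimates over all runs. It is therefore at least $-384n$.

Call $s\in\{0,\dots,t\}$ a *ladder index*, as in random walk theory, if $\hat S_u\ge\hat S_s$ for all $s\le u\le t$. Consider $\min_{s\le u\le t}\hat S_u$ as $s$ goes from $0$ to $t$. It rises from at most $0$ to $\hat S_t$. It rises only on leaving a ladder index, and then by at most $3/2$. So the number $N$ of ladder indices is at least $\frac23\hat S_t$.

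If $s$ is a ladder index and the coin of round $s+1$ succeeds, then a run is in progress on round $t+1$. The coins are independent of the $J_s$, so
$$\mathbb P(I_{t+1}=j)\ge\tfrac13\mathbb E[1-(1-\lambda)^N]\ge\tfrac16\mathbb E\min\{1,\lambda N\}.$$
Let $\lambda'=\min\{2\lambda/3,1/S\}$. Applying $\min\{1,\xi_+\}\ge\xi-\xi^2/4$ to $\xi=\lambda'\hat S_t$ gives
$$\mathbb E\min\{1,\lambda N\}\ge\lambda'S-\tfrac14\lambda'^2(S^2+\tau)\ge\tfrac12\min\{1,\lambda S\}-\tfrac19\lambda^2\tau.$$
Since $4\theta\tau\lambda\le1$, this component contributes at least $\frac{32}\tau(\min\{S,4\theta\tau\}-171n)$ to the probability in (b).

*Vertices in $L$.* Suppose $L\ne\emptyset$, so that $K\ge4$. Let $D\subseteq V'$ be a smallest set dominating $L$. Put
$$\varepsilon_i=2^i(\delta_L\ln K/\tau)^{1/3},\qquad\Lambda_i=\ln(8^iK).$$
Each $i\ge0$ with $\varepsilon_i\le2^{-11}$ has a component, picked with probability $512\varepsilon_i$. These probabilities sum to at most $1/2$. Component $i$ is handicapped Hedge with $A=L$, $\varepsilon=\varepsilon_i$, and
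$$\gamma_i=\frac{4\delta_L\Lambda_i}{\varepsilon_i^2\tau}\le4\varepsilon_0(1+2i)4^{-i},\qquad b_0=K^2,\qquad b_i=e^{-\Lambda_i}\quad(i\ge1).$$
Thus $v_i=\varepsilon_i^2\tau/(4\Lambda_i)$ and $\eta_i=\Lambda_i/(\varepsilon_i\tau)$.

By Lemma 7, the expected gain of component $i$ is at least
$$-\gamma_i\tau-\frac{\ln(1+Kb_i)}{\eta_i}\ge-\mathcal O\big((1+i)4^{-i}\varepsilon_0\tau\big).$$
Weighting by $512\varepsilon_i$ and summing gives $-\mathcal O(\varepsilon_0^2\tau)$. This completes the proof of (a).

For (b), let $j\in L$ and $S'=\min\{S,4\theta\tau\}$. Let $i$ be the largest positive integer with $3\varepsilon_i\tau\le S'$, or $i=0$ if there is none. Then $\varepsilon_i\le2^{-11}$ and $S'\le6\varepsilon_i\tau$.

The estimate of $S$ in component $i$ has variance at most $v_i\tau\le(\varepsilon_i\tau)^2/4$. By Chebyshev's inequality, with probability at least $3/4$,
$$\ln w_{t+1}(j)\ge\ln b_i+\eta_i(S-2\varepsilon_i\tau)\ge0.$$
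On this event a visible vertex is played with probability at least $1/2$. The component therefore contributes at least $512\varepsilon_i\cdot\frac38\ge32S'/\tau$. ∎

*Proof of the general bound in Theorem 4(2).* Let $p=\lfloor\log_2T\rfloor$. For $k=1,\dots,p$, define
$$C_k=\{s:2^{p-k}<T-s\le2^{p-k+1}\},\qquad\tau_k=4|C_k|=2^{p-k+2}.$$
Set $s_0=0$, and draw $s_k\in C_k$ uniformly and independently. Then $T-s_{k-1}\le\tau_k$ and $s_p=T-2$. The player follows one of three plans, resting on all rounds that the plan leaves unassigned.

- With probability $1/2$, run the strategy of Lemma 6 afresh on each interval $(s_{k-1},s_k]$.
- With probability $1/4$, run a probe with parameter $\tau_k$ on $(s_{k-1},\,1+\max C_k]$ for each odd $k$.
- With probability $1/4$, do the same for each even $k$.

The intervals within each plan are disjoint. Fix $j\in V'$ and let $\Delta_k=S_{s_k}(j)-S_{s_{k-1}}(j)$.

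Since $Y/2\ge\Gamma$, the first plan contributes at least
$$\sum_k\mathbb E(\Delta_k-4\theta\tau_k)_+-\mathcal O(pn^4)$$
to $\mathbb E[\Gamma+Y/2]$.

For probe $k$, sum Lemma 8(b) over the rounds $s+1$ with $s\in C_k$. As $s_k$ is uniform on $C_k$ and independent of $s_{k-1}$, the probe's expected number of visible plays is at least
$$8\Big(\mathbb E\min\{(\Delta_k)_+,4\theta\tau_k\}-B(\tau_k)\Big).$$
The probe is run with probability $1/4$. Hence it contributes at least $\mathbb E\min\{(\Delta_k)_+,4\theta\tau_k\}-2B(\tau_k)$ to $\mathbb E[\Gamma+Y/2]$.

Adding the contributions gives
$$\mathbb E[\Gamma+Y/2]\ge\sum_k\mathbb E\Delta_k-\mathcal O\Big(pn^4+\sum_kB(\tau_k)\Big).$$
The sum telescopes, and $\sum_k\Delta_k\ge S_T(j)-1$. This bounds $X_j$. Lemmas 6 and 8(a) bound $X_0=-\mathbb E\Gamma$ by the same error term. Finally, $\sum_k\tau_k^{1/3}=\mathcal O(T^{1/3})$. ∎

## 4 Lower Bounds

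Throughout this section $G$ has at least one edge.

**Theorem 9.** *Let $h=1$, $K\ge3$ and $T\ge K^3$. Then $X(G,T)=\Omega(\sqrt{\alpha(G')T})$. If $G'$ is weakly observable, then also $X(G,T)=\Omega\big((\delta(G')/\ln^2K)^{1/3}T^{2/3}\big)$.*

**Theorem 10.** *Let $h=2$. If $L\ne\emptyset$ and $T\ge64K$, then $X(G,T)=\Omega\big((\delta_L/\ln^2K)^{2/3}T^{1/3}\big)$. If $W\neq\emptyset$, then $X(G,T)=\Omega(\ln T)$ for large $T$.*

**Theorem 11.** *If $h=1$, then $X(G,T)\ge\frac1{16}\ln T-\mathcal O(1)$. If $h=2$, then $X(G,T)\ge\frac1{128}$. If $h\ge3$, then $X(G,T)\ge\frac Th(1+h)^{-T}$, and $X(G,T)\ge\frac1{2h^2}$ when $W\ne\emptyset$.*

Theorems 1 and 2 follow from these results, Theorem 4, and two known bounds for the reduced graph.

- If $G'$ is strongly observable, then $R(G',N)=\mathcal O\big(\sqrt{\alpha(G')N\ln^3K}\big)$ (Zimmert and Lattimore, 2019).
- If $G'$ is weakly observable and $N\ge K^3\ln K$, then $R(G',N)=\mathcal O\big((\delta(G')\ln K)^{1/3}N^{2/3}\big)$ (Alon et al., 2015, Theorem 2).

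We prove Theorems 9 and 10 here, and Theorem 11 in Appendix B.

Fix a strategy with worst-case regret $c_hT+x$. By Lemma 3, $x\ge0$, and $X_k\le x$ for all $k$ and all visible losses. These inequalities can be averaged over random losses. For $h\le2$, we say that a vertex *has mean $\mu$* on a round if its gain is $\pm\frac12$ with expectation $\mu$, drawn independently of everything else.

Because the player can exploit events of small probability, we need a multiplicative comparison between environments. The following one is standard.

**Lemma 12.** *Let $\varepsilon\le1/4$. Suppose that two environments differ only in the mean of one vertex, which on some rounds is changed from $0$ to $\pm\varepsilon$, or from $-\varepsilon$ to $\varepsilon$. Let $\nu$ be the expected number of observations of that vertex on those rounds, in the first environment. Then every $[0,1]$-valued function $Z$ of the player's history satisfies*
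$$\mathbb E_1Z\le2\mathbb E_0Z+32\varepsilon^2\nu,\qquad\mathbb E_0Z\le2\mathbb E_1Z+32\varepsilon^2\nu.$$

*Proof.* Let $P_0,P_1$ be the laws of the history. Each such observation has relative entropy at most $16\varepsilon^2$, so the chain rule gives $\mathrm{KL}(P_0,P_1)\le16\varepsilon^2\nu$. By the triangle inequality in $L^2$,
$$\big(\sqrt{\mathbb E_0Z}-\sqrt{\mathbb E_1Z}\big)^2\le\big\|\sqrt{P_0}-\sqrt{P_1}\big\|_2^2\le\mathrm{KL}(P_0,P_1).$$
Now use $(a+b)^2\le2a^2+2b^2$. ∎

We also use the following form of Lemma 8 of Alon et al. (2015). When $k=\mathcal O(\ln K)$, a single vertex satisfies it.

**Lemma 13.** *Let $A$ be a nonempty set of observable vertices without self-loops, and suppose that $k$ vertices are needed to dominate it. Then $A$ contains a nonempty independent set $U$ of which no vertex dominates more than a fraction $\varphi$, where $1/K\le\varphi\le1$ and $\varphi=\mathcal O(\ln^2K/k)$.*

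*Proof of Theorem 9.* We may assume $x\le T/8$. Suppose that the visible vertices have constant means $\mu_j$, with maximum $\mu^\star$ attained at $j^\star$. Let $N_j$ count the plays of $j$. Expanding $(\frac12+\mu^\star)X_0+(\frac12-\mu^\star)X_{j^\star}\le x$ gives
$$\sum_{j\in V'}(\mu^\star-\mu_j)\,\mathbb EN_j\le x+(\mu^\star)^2T.\tag{3}$$

Take $U\subseteq V'$ with $|U|\ge2$. In the base environment, the vertices of $U$ have mean $0$ and all other visible vertices have loss $1$. Let $M$ count the plays in $V'\setminus U$. By (3), $\mathbb E_0M\le2x$. The inequality $X_j\le x$ for $j\in U$ gives $\mathbb E_0[Y-M]\ge T/2-2x\ge T/4$.

For each $i\in U$, we choose an alternative that changes one mean by $\varepsilon$ and makes $i$ better than the rest of $U$ by $\varepsilon$. Unless stated otherwise, it raises the mean of $i$. Let $\nu$ be the expected number of observations of the changed vertex in the base environment, averaged over $i$. Set $\varepsilon=1/(64\sqrt{1+\nu})$.

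The variables $Z_i=(Y-M-N_i)/T$ have average base expectation at least $1/8$. By Lemma 12, the average of $\mathbb E_iZ_i$ is at least $1/32$. Then (3) gives $x\ge\varepsilon T/32-\varepsilon^2T$, so
$$x=\Omega\big(T/\sqrt{1+\nu}\big).\tag{4}$$

Any pair $U$ has $\nu\le T$, which gives $x=\Omega(\sqrt T)$. If $\alpha=\alpha(G')\ge2$, take a largest independent set of $G'$. It lies in $W$, so $\nu\le T/\alpha+2x$. Either $x\ge T/\alpha\ge\sqrt{\alpha T}$, or (4) gives $x=\Omega(\sqrt{\alpha T})$.

Now let $G'$ be weakly observable. Its weakly observable vertices lie in $L$. Take one of them, $j$, and another visible vertex $k$ that does not dominate it. Let $U=\{j,k\}$, with alternatives that raise and lower the mean of $j$. Then $\nu\le2x$, and (4) gives $x=\Omega(T^{2/3})$.

Finally, apply Lemma 13 to the weakly observable vertices of $G'$. If $|U|=1$, then $\delta(G')=\mathcal O(\ln^2K)$ and the last bound suffices. Otherwise $\nu\le2\varphi x$, and (4) gives $x=\Omega(\varphi^{-1/3}T^{2/3})$. ∎

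*Proof of Theorem 10.* Since $\Gamma\le Y/2$, every random environment satisfies
$$\mathbb E\Gamma\ge-x,\qquad\mathbb ES_T(j)\le x+\mathbb EY.\tag{5}$$

*The case $L\neq\emptyset$.* Apply Lemma 13 to $L$, and put $\varepsilon=(\varphi T)^{-1/3}\le1/4$. In the base environment, the vertices of $U$ have mean $-\varepsilon$ and the other visible vertices have loss $1$. By (5), $\mathbb E_0Y\le x/\varepsilon$, and the expected number of plays in $V'\setminus U$ is at most $2x$. Only these plays reveal losses in $U$.

Alternative $i\in U$ raises the mean of $i$ to $\varepsilon$. Apply (5) to it, use Lemma 12 with $Z=Y/T$, and average over $i$. This gives
$$\varepsilon T\le x+2x/\varepsilon+64\varphi\varepsilon^2Tx\le67x/\varepsilon.$$
Hence $x\ge\varphi^{-2/3}T^{1/3}/67$.

*The case $W\neq\emptyset$.* Fix $j\in W$, and give every other visible vertex loss $1$. We may assume $x\le T^{1/3}/4$. We construct logarithmically many phases and charge the player a constant in each.

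For $1\le k\le k^\star=\lfloor\frac13\log_8T\rfloor-1$, phase $k$ consists of the rounds in
$$\big(T-\lfloor T/2^{k-1}\rfloor,\ T-\lfloor T/2^k\rfloor\big].$$
Its length $\tau_k$ lies between $T/2^{k+1}$ and $T/2^{k-1}$, and at most $\tau_k$ rounds follow it. Put $d_k=4^kT^{2/3}$ and $\varepsilon_k=d_k/\tau_k$. Then
$$4T^{-1/3}\le\varepsilon_k\le\tfrac14,\qquad\varepsilon_k^2\tau_k\ge1.$$

In the base environment, $j$ has mean $-\varepsilon_k$ in phase $k$, and loss $1$ after the last phase. Let $y_k$ be the expected number of visible plays in phase $k$. By (5),
$$\sum_k\varepsilon_ky_k\le x.\tag{6}$$

Alternative $k$ agrees with the base before phase $k$. It gives $j$ mean $\varepsilon_k$ during that phase, and mean $-\varepsilon_k/4$ afterwards. Hence
$$\mathbb E_kS_T(j)\ge d_k\big(1-\tfrac13-\tfrac14\big)\ge d_k/3.$$
Let $y^-,y^\circ,y^+$ be the expected numbers of visible plays before, during and after phase $k$ in this alternative. By (6), $y^-\le xT^{1/3}/4$. The first inequality of (5) gives $-x\le\varepsilon_ky^\circ-\varepsilon_ky^+/4$, so $y^+\le4y^\circ+xT^{1/3}$. The second now gives
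$$d_k/3\le x+5y^\circ+\tfrac54xT^{1/3}\le5y^\circ+d_k/6.$$
Thus $y^\circ\ge d_k/30$.

Apply Lemma 12 to the history up to the end of phase $k$, with $Z$ the fraction of that phase spent on visible actions. Only visible actions observe $j$, so
$$\frac{\varepsilon_k}{30}\le\frac{y^\circ}{\tau_k}\le\frac{2y_k}{\tau_k}+32\varepsilon_k^2y_k\le34\varepsilon_k^2y_k.$$
Each term of (6) is therefore at least $1/1020$, and $x\ge k^\star/1020$. ∎

## 5 Adaptive Environments

Suppose now that the environment may choose $\ell_t$ after seeing $I_1,\dots,I_{t-1}$. We measure the pseudo-regret
$$\max_{k\in V}\mathbb E\sum_t\big(\ell_t(I_t)-\ell_t(k)\big).$$
The usual analyses for observable graphs bound this quantity without change. So does the proof of Lemma 7. For a fixed graph with $h=2$, taking $A=V'$, $D=V$, $b=1$ and $\gamma=\varepsilon=T^{-1/3}$ gives pseudo-regret at most $T/2+o(T)$. The linear term therefore does not increase, but the excess does.

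**Theorem 14.** *Let $h=2$ and $T\ge256$. If $W\ne\emptyset$, then against any strategy some adaptive environment forces pseudo-regret at least $T/2+T^{1/3}/266$. If $L\ne\emptyset$, it can force $T/2+T^{1/2}/522$.*

Thus the rate $\ln T$ of Theorem 1(2) rises to at least $T^{1/3}$, and the rate $T^{1/3}$ rises to at least $T^{1/2}$.

*Proof.* Let $T/2+x$ be the worst-case pseudo-regret. The lower bound in Lemma 3 uses constant hidden losses, so (5) still holds. Take $j\in W$, with $j\in L$ if possible, and give all other visible vertices loss $1$.

Let $1/T\le\varepsilon\le1/4$ and $M=\lceil\varepsilon T\rceil$. In the base environment, $j$ has mean $-\varepsilon$. In the alternative, it has mean $\varepsilon$ until the player has made $M$ visible plays, and mean $-\varepsilon$ afterwards. Put $Y'=\min\{Y,M\}$.

In the alternative, $-x\le\mathbb E_1\Gamma\le\varepsilon\mathbb E_1[Y'-(Y-Y')]$, so $\mathbb E_1Y\le2\mathbb E_1Y'+x/\varepsilon$. Also,
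$$\mathbb E_1S_T(j)\ge\varepsilon T-2\varepsilon T\,\mathbb P_1(Y\ge M)\ge\varepsilon T-2\mathbb E_1Y'.$$
With (5), these give $\varepsilon T\le4\mathbb E_1Y'+2x/\varepsilon$.

Let $\nu$ be the expected number of observations of $j$ in the base environment. The chain rule in Lemma 12 remains valid when means depend on past actions. Apply the lemma to $Y'/M$, using $\mathbb E_0Y\le x/\varepsilon$ and $M\le2\varepsilon T$. We obtain
$$\varepsilon T\le10x/\varepsilon+256\varepsilon^3T\nu.$$
We always have $\nu\le x/\varepsilon$, and $\varepsilon=T^{-1/3}$ gives the first claim. If $j\in L$, then $\nu\le2x$, and $\varepsilon=T^{-1/4}$ gives the second. ∎

## A Additional Proofs

Write $\mathcal Q=\{q\in\mathbb R_+^{V'}:|q|\le1\}$, and let $\mathbb E_t$ denote expectation given the rounds before $t$.

### A.1 Proof of Lemma 5

The definitions give
$$z_{k+1}=\Big(1-\frac1{r_{k+1}}\Big)z_k+\frac{2\hat a_k}{r_{k+1}}.$$
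Hence $\bar z_k=\mathbb Ez_k$ lies in $[-1,1]$, and $\operatorname{Var}z_{k+1}\le\operatorname{Var}z_k+4\sigma_k^2/r_{k+1}^2$. It follows that
$$\sum_{k\le N}\operatorname{Var}z_k\le4\sum_{k\le N}\frac{\sigma_k^2}{N-k+1}.\tag{7}$$

Using $(u-c)_+\le u^2/(4c)$ for $c>0$, we bound the clipping error by
$$|f_k-z_k|\le\big(|\bar z_k|-\tfrac13\big)_++\big(|z_k-\bar z_k|-\tfrac1{24}\big)_+\le\tfrac34\bar z_k^2+6(z_k-\bar z_k)^2.$$
The coefficient of $f_k$ in (1) is deterministic and lies in $[-1,1]$. With $\bar D_k=\mathbb ED_k$, the left side of (1) is therefore at most
$$\sum_k\big(-\bar z_ka_k+\tfrac34\bar z_k^2\big)+\tfrac12|\bar D_N|+6\sum_k\operatorname{Var}z_k.$$

Next, with $r_0=N+2$,
$$
\begin{aligned}
\frac{\bar D_k^2}{r_k}-\frac{\bar D_{k-1}^2}{r_{k-1}}&=\bar z_k(a_k-\bar z_k)+\frac{(a_k-\bar z_k)^2}{r_k}+\frac{\bar D_{k-1}^2}{r_kr_{k-1}}\\
&\le\bar z_ka_k-\tfrac34\bar z_k^2+\frac9{4r_k}.
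\end{aligned}
$$
So the first sum above is at most $\frac94\ln(N+1)-\frac12\bar D_N^2$. Since $\frac12|\bar D_N|-\frac12\bar D_N^2\le\frac18$, the lemma follows from (7). ∎

### A.2 Proof of Lemma 6

Put $\eta=\theta^2/(3h)$ and $b=1/(\eta\theta\tau)$. If $nb\ge1$, then $\tau\le3nh/\theta^3$ and resting suffices. Otherwise start from $q_1=(b,\dots,b)\in\mathcal Q$.

On round $t$, play $j$ with probability $(1-\theta)q_t(j)$, *query* $j$ with probability $\theta q_t(j)$, and rest otherwise. A query plays $o(j)$ if it is visible, and rests if it is hidden. So the event that $j$ is queried and $o(j)$ is played has probability at least $\theta q_t(j)/h$. Let $\hat g_t(j)$ be the importance-weighted estimate based on this event, and put $d_t(j)=\hat g_t(j)-3\theta$. Then
$$|\eta q_t(j)d_t(j)|\le\tfrac12,\qquad\mathbb E_td_t(j)^2\le\frac{3h}{\theta q_t(j)}.$$

Let $q_{t+1}$ maximize $\langle q,d_t\rangle-\mathcal D(q,q_t)$ over $\mathcal Q$, where
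$$\mathcal D(u,q)=\frac1\eta\sum_j\Big(\frac{u(j)}{q(j)}-1-\ln\frac{u(j)}{q(j)}\Big).$$
First-order optimality gives, for positive $u\in\mathcal Q$,
$$\langle u-q_t,d_t\rangle\le\mathcal D(u,q_t)-\mathcal D(u,q_{t+1})+\sup_{q>0}\big\{\langle q-q_t,d_t\rangle-\mathcal D(q,q_t)\big\}.$$
With $\xi_j=\eta q_t(j)d_t(j)$, the supremum equals
$$\frac1\eta\sum_j\big(-\xi_j-\ln(1-\xi_j)\big)\le\frac1\eta\sum_j\xi_j^2.$$
Its conditional expectation is at most $\theta|q_t|$. The player's conditional expected gain is at least $\langle q_t,g_t\rangle-2\theta|q_t|$. Summing over rounds gives
$$\mathbb E\Gamma\ge\langle u,S_\tau\rangle-3\theta\tau|u|-\mathcal D(u,q_1).$$

The choice $u=q_1$ gives $\mathbb E\Gamma\ge-2nb\tau$. The choice $u=q_1+(1-nb)e_j$ has $\mathcal D(u,q_1)\le1/(\eta b)=\theta\tau$, and gives $\mathbb E\Gamma\ge S_\tau(j)-4\theta\tau-2nb\tau$. Finally, $2nb\tau=6nh/\theta^3$. ∎

### A.3 Proof of Lemma 7

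Let $\Phi_t=\eta^{-1}\ln(1+|w_t|)$ and $d_t(j)=\hat g_t(j)-\varepsilon$. Then $\eta d_t(j)\le1$ and $\mathbb E_td_t(j)^2\le4v$. Using $\ln(1+u)\le u$, and $e^u\le1+u+u^2$ for $u\le1$, we get
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le\sum_jq_t(j)\big(g_t(j)-\varepsilon+4\eta v\big)=\langle q_t,g_t\rangle.$$
Sum over rounds, and use $\Phi_1\le\eta^{-1}\ln(1+Kb)$ and $\Phi_{t+1}\ge\max\{0,\eta^{-1}\ln w_{t+1}(j)\}$. ∎

### A.4 Proof of Theorem 4(2) when $W=\emptyset$

We use an entropic regularizer whose learning rate increases toward the end of the game. For $0\le t\le T$, put $\beta_t=4\sqrt{T-t+1}$ and
$$\psi_t(q)=\sum_j\beta_tq(j)\Big(\ln\frac{\beta_tq(j)}{32}-1\Big),\qquad\Phi_t(D)=\max_{q\in\mathcal Q}\{\langle q,D\rangle-\psi_t(q)\}.$$
Start from $D_0=0$. Let $q_t$ attain $\Phi_t(D_{t-1})$, and put $y_t=|q_t|$. Play $j$ with probability $(1-y_t/4)q_t(j)$, and rest otherwise.

The probability of resting is $(1-y_t/2)^2\ge1/4$. Every $o(j)$ is hidden, so importance weighting gives unbiased estimates with $|\hat g_t(j)|\le4$ and $\mathbb E_t\hat g_t(j)^2\le2$. Set $d_t(j)=\hat g_t(j)-y_t/2$ and $D_t=D_{t-1}+d_t$. Then $d_t(j)\le\beta_t$ and $\mathbb E_td_t(j)^2\le5$.

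By the optimality of $q_t$, followed by maximization over the whole positive orthant,
$$\Phi_t(D_t)-\Phi_t(D_{t-1})\le\beta_t\sum_jq_t(j)\big(e^{d_t(j)/\beta_t}-1\big).$$
The conditional expectation of the right side is at most $\langle q_t,g_t\rangle-y_t^2/2+5y_t/\beta_t$.

The derivative of the regularizer at $q_t$ with respect to $\beta$ is
$$\sum_jq_t(j)\ln\frac{\beta q_t(j)}{32}\le\frac{\beta y_t^2}{32}-y_t.$$
Integrate from $\beta_t$ to $\beta_{t-1}$. Since $\beta_{t-1}^2-\beta_t^2=16$ and $\beta_{t-1}-\beta_t\ge5/\beta_t$,
$$\Phi_t(D_{t-1})-\Phi_{t-1}(D_{t-1})\le\psi_{t-1}(q_t)-\psi_t(q_t)\le y_t^2/4-5y_t/\beta_t.$$
Adding the two bounds and using $\Phi_0(0)\le32n$, we obtain
$$\mathbb E\sum_t\big(\langle q_t,g_t\rangle-y_t^2/4\big)\ge\mathbb E\Phi_T(D_T)-32n.$$

Since $\psi_T(0)=0$ and $\psi_T(e_j)<0$, we have $\Phi_T(D_T)\ge\lambda D_T(j)$ for $\lambda\in\{0,1\}$. Also $\langle q_t,g_t\rangle+\lambda y_t/2\le y_t$. Therefore
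$$\mathbb E[\Gamma+\lambda Y/2]\ge\mathbb E\sum_t\big(\langle q_t,g_t\rangle+\lambda y_t/2-y_t^2/4\big)\ge\lambda S_T(j)-32n.$$
The two values of $\lambda$ give $X_0\le32n$ and $X_j\le32n$. ∎

## B Proof of Theorem 11

### B.1 One or Two Hidden Actions

We use a martingale of beliefs about the comparator, as in Aumann and Maschler (1995). All visible vertices share one loss $\ell_t\in\{0,1\}$. Given $\rho_0\in[0,1]$ and step sizes $a_t\in[0,1]$, generate the sequence before play by
$$m_t=1-\rho_{t-1}/h,\qquad\ell_t\sim\mathrm{Ber}(m_t),\qquad\rho_t=\rho_{t-1}+a_t\rho_{t-1}(1-\rho_{t-1})(\ell_t-m_t).$$
Then $(\rho_t)$ is a martingale with values in $[0,1]$.

For each realized sequence, combine the two regrets in the proof of Lemma 3. Put weight $\rho_T$ on the hidden comparator and $1-\rho_T$ on a visible one. Round $t$ contributes the expectation of
$$\mathbb I\{I_t\in H\}\,(1-\rho_T/h-\ell_t)+\rho_T\ell_t.$$
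The first term has mean zero given $I_t$ and $\ell_1,\dots,\ell_{t-1}$. Hence
$$R(G,T)\ge\sum_t\mathbb E[\rho_t\ell_t]=\sum_t\mathbb E\big[\rho_{t-1}m_t+a_t\rho_{t-1}(1-\rho_{t-1})m_t(1-m_t)\big].\tag{8}$$

For $h=1$, take $\rho_0=1/2$ and $a_t=2/r_t$, where $r_t=T-t+2$. The variable $f=\rho_{t-1}-1/2$ satisfies
$$\mathbb Ef^2\le\sum_{s<t}\frac{a_s^2}{64}\le\frac1{16r_t}.$$
Term $t$ of (8) is
$$\mathbb E\Big[\tfrac14-f^2+a_t\big(\tfrac14-f^2\big)^2\Big]\ge\frac14+\frac1{8r_t}-\Big(1+\frac1{r_t}\Big)\mathbb Ef^2\ge\frac14+\frac1{16r_t}-\frac1{16r_t^2}.$$
Summing gives $X(G,T)\ge\frac1{16}\ln T-\mathcal O(1)$.

For $h=2$, take $a_t=a=T^{-1/2}$. Write $\lambda_t=1-\rho_t$, and start from $\lambda_0=a/16$. Then $\mathbb E\lambda_t=a/16$ and $\mathbb E\lambda_t^2\le(1+a^2/4)^T\lambda_0^2\le a^2/128$. With $\lambda=\lambda_{t-1}$, term $t$ of (8) is
$$\mathbb E\Big[\frac{1-\lambda^2}2+\frac{a\lambda(1-\lambda)(1-\lambda^2)}4\Big]\ge\frac12+\mathbb E\Big[\frac{a\lambda}4-\lambda^2\Big]\ge\frac12+\frac1{128T}.$$
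Summing gives $X(G,T)\ge1/128$.

### B.2 Three or More Hidden Actions

Fix a strategy with worst-case regret $c_hT+x$. If a visible vertex $j$ always has loss $0$, then $X_j\le x$ and $\Gamma\le c_hY$ give
$$x+\mathbb EY\ge T/h.\tag{9}$$

Let $y_t$ be the probability of a visible play on round $t$ when all earlier visible losses are $0$. Consider the sequence whose visible losses are $0$ before round $t$ and $1$ from then on. On it, $X_0\le x$ gives
$$y_t\le h\Big(x+\sum_{s<t}y_s\Big).$$
By induction, $x+\sum_{t\le T}y_t\le(1+h)^Tx$. Applying (9) to the all-zero sequence gives $x\ge\frac Th(1+h)^{-T}$.

Finally, let $j\in W$. Compare the sequence in which all visible losses are $1$ with the one in which the loss of $j$ is changed to $0$. They give the same feedback until the first visible play. So the probability $\pi$ of ever making such a play is the same in both. The first sequence gives $x\ge\pi/h$. For the second, (9) gives $T/h\le x+\pi T\le x(1+hT)$. Hence $x\ge1/(2h^2)$. ∎
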